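# Sparse Gaussian Conditional Random Fields: A Short Proof of Support Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the theorem of Wytock & Kolter (2013) that $\ell_1$ regularized maximum likelihood for a sparse Gaussian conditional random field selects no false edges and is accurate in every entry. We contribute three things: 1) an exact identity for the gradient, which replaces the third-order Taylor analysis; 2) a single Newton step, which replaces Brouwer's fixed point theorem; and 3) as a by-product, a sample size that grows as $d^2$ rather than $d^4$ in the graph degree. The original statement needs an upper limit on the regularization parameter and a correction to its dependence on the incoherence parameter. We show that neither change can be avoided.

## 1. Introduction

The sparse Gaussian conditional random field (CRF) extends the graphical lasso to the distribution of $p$ outputs given $n$ inputs. It is due to Sohn & Kim (2012), and was proposed independently by Yuan & Zhang (2012) and by Wytock and Kolter. The main theorem of Wytock & Kolter (2013) shows that, under mutual incoherence, on the order of $d^4\log(pn)$ samples suffice to exclude all false edges, where $d$ is the largest degree of an output.

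Their proof adapts the primal-dual witness method of Wainwright (2009), in the form Ravikumar et al. (2011) gave it for the graphical lasso. It expands the second differential of the gradient into eleven matrix products, bounds these with a Neumann series, and locates the witness by Brouwer's theorem. A later primal-dual witness analysis by Luo et al. (2019) also arrives at the fourth power of the degree. General results for $M$-estimators (Lee et al., 2015; Li et al., 2015) depend on the total number of edges, so they do not yield the theorem.

This paper makes three contributions. First, we observe that the gradient becomes affine once it is multiplied by the parameters. This gives its linearization error exactly, with no third derivatives, no series, and no estimate of a perturbed inverse. Second, we construct the witness by minimizing over a compact convex set. A Newton step from the minimizer stays in the set and must therefore be zero, so no fixed point theorem is needed. Third, the shorter argument improves $d^4$ to $d^2$, which matches the bound of Ravikumar et al. for the graphical lasso.

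Several ingredients come from earlier work. The dual feasibility check that ends the proof is Wainwright's, and the tail bounds are standard. The Newton map is the one to which Ravikumar et al. apply Brouwer's theorem. Loh & Wainwright (2017) also put a side constraint on the witness problem. The closest precedent we know for our identity is in Janková & van de Geer (2015), who multiply the graphical lasso optimality conditions by the estimate to obtain an exact remainder for confidence intervals.

## 2. The sparse Gaussian CRF model

The data are fixed inputs $X\in\mathbb R^{m\times n}$ and random outputs $Y\in\mathbb R^{m\times p}$. Write $S_{xx}=X^TX/m$, $S_{xy}=S_{yx}^T=X^TY/m$ and $S_{yy}=Y^TY/m$. We stack the parameters $\Lambda\in\mathbb R^{p\times p}$ and $\Theta\in\mathbb R^{n\times p}$ as $\theta=[\Lambda;\Theta]$. This lies in the space $E$ of $(p+n)\times p$ matrices with symmetric top block, equipped with the trace inner product. The estimator minimizes $F=f+\lambda\rho$ over $\Lambda\succ0$, where

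$$f(\theta)=-\log|\Lambda|+\operatorname{tr}\big(S_{yy}\Lambda+2S_{yx}\Theta+\Lambda^{-1}\Theta^TS_{xx}\Theta\big),\qquad \rho(\theta)=\sum_{i\ne j}|\Lambda_{ij}|+\sum_{k,j}|\Theta_{kj}|. \tag{1}$$

The two blocks of the gradient are

$$\nabla_\Lambda f=S_{yy}-\Lambda^{-1}-\Lambda^{-1}\Theta^TS_{xx}\Theta\Lambda^{-1},\qquad \nabla_\Theta f=2S_{xy}+2S_{xx}\Theta\Lambda^{-1}. \tag{2}$$

The norms $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are elementwise. We write $|||\cdot|||_\infty$ for the operator norm induced by $\|\cdot\|_\infty$, and $|||\cdot|||_1$ for the largest absolute column sum. Thus $\|MN\|_\infty\le\|M\|_\infty|||N|||_1$.

## 3. Theoretical results

Let $\theta^\star=[\Lambda^\star;\Theta^\star]$ be the true parameter, and put $\Sigma^\star=(\Lambda^\star)^{-1}$ and $B^\star=-\Theta^\star\Sigma^\star$. Let $S$ be the support of $\theta^\star$ and $\bar S$ its complement. We write $M_S$ for $M$ with the entries outside $S$ set to zero, and $E_S$ for the elements of $E$ supported on $S$.

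The Hessian $H:E\to E$ is the derivative of (2) at $\theta^\star$. Its restriction $H_{SS}:E_S\to E_S$ sends $\Delta$ to $(H\Delta)_S$. The assumptions are those of Wytock & Kolter.

1. **True underlying model.** $Y=XB^\star+Z$, where the rows of $Z$ are independent $\mathcal N(0,\Sigma^\star)$. No column of $\theta^\star$ has more than $d$ nonzero entries.

2. **Column normalization.** Every column of $X$ satisfies $\|X_k\|_2\le c_X\sqrt m$.

3. **Restricted convexity.** For each output $j$, the columns $X_k$ with $\Theta^\star_{kj}\neq0$ are linearly independent.

4. **Mutual incoherence.** $|||H_{\bar SS}H_{SS}^{-1}|||_\infty\le1-\alpha$ for some $\alpha\in(0,1]$. That is,
$$\|(H\Delta)_{\bar S}\|_\infty\le(1-\alpha)\|(H\Delta)_S\|_\infty\qquad\text{for all }\Delta\in E_S. \tag{3}$$

The constants are built from

$$c_\Sigma=|||\Sigma^\star|||_1,\qquad c_B=|||B^\star|||_1\le c_\Sigma|||\Theta^\star|||_1,\qquad c_H=|||H_{SS}^{-1}|||_\infty,\qquad \sigma^2=\max_i\Sigma^\star_{ii}.$$

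We set $K=c_\Sigma(1+c_B)$ and $\nu=\sigma^2+(1+c_B)\sigma c_X$.

**Theorem 1.** *Let Assumptions 1–4 hold, and put $c_0=\max\{20Kc_H,1/\nu\}$, $c_2=24\nu$ and $c_4=\alpha^2/(16\nu)^2$. Suppose that*

$$m\ge(c_0c_2)^2\,\frac{d^2}{\alpha^4}\log(4pn),\qquad \frac{c_2}{\alpha}\sqrt{\frac{\log(4pn)}m}\le\lambda\le\frac{\alpha}{c_0d}, \tag{4}$$

*where the first condition just says that the range for $\lambda$ is nonempty. Then, with probability at least $1-\exp(-c_4m\lambda^2)$:*

1. *$F$ has a unique minimizer $\hat\theta$, and its support is contained in $S$.*
2. *$\|\hat\theta-\theta^\star\|_\infty\le2c_H\lambda$. In particular, for the smallest $\lambda$ in (4) and $c_5=c_Hc_2/4$,*
$$\max\{\|\hat\Lambda-\Lambda^\star\|_\infty,\|\hat\Theta-\Theta^\star\|_\infty\}\le c_5(1+8/\alpha)\sqrt{\frac{\log(pn)+\log4}{m}}. \tag{5}$$

Appendix A contains the whole proof. For $pn\ge2$, the original hypothesis

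$$m\ge c_1d^4(1+8/\alpha)^2\log(pn) \tag{6}$$

implies our sample size condition with $c_1=(c_0c_2/\alpha)^2$. When $\alpha\ge1/d$, the value $c_1=(c_0c_2)^2$ is enough. Theorem 1 therefore contains the original theorem, subject to the following points about its printed form.

*The range of $\lambda$.* The original gives no upper limit, although its proof takes $\lambda$ at the lower one. A limit is necessary: for large $\lambda$ we have $\hat\Theta=0$, and (5) fails.

*The dependence on $\alpha$.* In general $c_1$ in (6) cannot be independent of $\alpha$. Appendix B gives a counterexample, which also shows that the power $\alpha^{-4}$ in (4) is sharp. Graczyk et al. (2025) point out a corresponding missing factor in the proof of Ravikumar et al.

*Conventions.* We read "strict subset" in the original as inclusion, since (5) forces equality of supports when the true entries are large. The original appendix introduces its constants as largest entries, but uses them as operator norms of $\Sigma^\star$, $\Theta^\star$ and $H_{SS}^{-1}$ in its equations (56), (57) and (62)–(64). We follow that use.

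## 4. Conclusion and discussion

Support recovery for the Gaussian CRF follows from convexity, standard tail bounds and one algebraic identity. The extra factor $d^2$ in the earlier bounds came from the Taylor analysis and is not a cost of conditioning on inputs. Deleting the block $\Theta$ from the argument gives a proof for the graphical lasso as well. We do not know whether the remaining factor $d^2$ can be reduced under these assumptions.

## References

Graczyk, P., Kołodziejek, B., Nakashima, H., and Wilczyński, M. From graphical lasso to atomic norms: High-dimensional pattern recovery. arXiv:2506.13353, 2025.

Janková, J. and van de Geer, S. Confidence intervals for high-dimensional inverse covariance estimation. *Electronic Journal of Statistics*, 9:1205–1229, 2015.

Lee, J. D., Sun, Y., and Taylor, J. E. On model selection consistency of regularized M-estimators. *Electronic Journal of Statistics*, 9, 2015. arXiv:1305.7477.

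Li, Y.-H., Scarlett, J., Ravikumar, P., and Cevher, V. Sparsistency of $\ell_1$-regularized M-estimators. In *AISTATS*, 2015. arXiv:1410.7605.

Loh, P.-L. and Wainwright, M. J. Support recovery without incoherence: A case for nonconvex regularization. *Annals of Statistics*, 45(6), 2017. arXiv:1412.5632.

Luo, R., Liu, A., and Wang, Y. Combining smoothing spline with conditional Gaussian graphical model for density and graph estimation. arXiv:1904.00204, 2019.

Ravikumar, P., Wainwright, M. J., Raskutti, G., and Yu, B. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics*, 5:935–980, 2011.

Rockafellar, R. T. *Convex Analysis*. Princeton University Press, 1970.

Sohn, K.-A. and Kim, S. Joint estimation of structured sparsity and output structure in multiple-output regression via inverse-covariance regularization. In *AISTATS*, 2012.

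Wainwright, M. J. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 55(5):2183–2202, 2009.

Wainwright, M. J. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.

Wytock, M. and Kolter, J. Z. Sparse Gaussian conditional random fields: Algorithms, theory, and application to energy forecasting. In *ICML*, 2013.

Yuan, X.-T. and Zhang, T. Partial Gaussian graphical model estimation. arXiv:1209.6419, 2012.

# Appendices

## A. Theoretical Analysis

We use two textbook facts.

- **Tails.** A centered Gaussian with variance at most $s^2$ exceeds $u$ in absolute value with probability at most $2e^{-u^2/(2s^2)}$. For $0<t<1$, we have $P(|\chi^2_m/m-1|>t)\le2e^{-mt^2/8}$ (Wainwright, 2019, Examples 2.1 and 2.11).
- **Optimality.** Let $f$ be convex and differentiable on an open convex set, and let $\rho$ be convex and finite. If $\hat\theta$ minimizes $f+\lambda\rho$ over a convex subset, then some $z\in\partial\rho(\hat\theta)$ satisfies $\langle\nabla f(\hat\theta)+\lambda z,\theta-\hat\theta\rangle\ge0$ for all $\theta$ in that subset (Rockafellar, 1970, Theorems 23.8 and 27.4). For our penalty, $\|z\|_\infty\le1$.

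The first two lemmas are routine.

**Lemma 1.** *For $0<t<1$, we have $\|\nabla f(\theta^\star)\|_\infty\le\nu t$ except with probability at most $2p(p+n)e^{-mt^2/8}$.*

**Lemma 2.** *The function $f$ is convex, and at every point of its domain its Hessian is positive definite on $E_S$.*

The third lemma bounds the error in linearizing the gradient by a multiple of the change in the gradient itself. It holds on the entire domain of $f$.

**Lemma 3.** *Let $\theta=\theta^\star+\Delta$ have $\Lambda\succ0$, and define $R$ by $\nabla f(\theta)-\nabla f(\theta^\star)=H\Delta+R$. Then*

$$\|R\|_\infty\le K\,|||\Delta|||_1\,\|H\Delta+R\|_\infty .$$

*Proof of Theorem 1.* Apply Lemma 1 with $t=\alpha\lambda/(4\nu)\le1/4$. Here $mt^2/8=2c_4m\lambda^2$, and (4) gives $c_4m\lambda^2\ge2\log(4pn)\ge\log(2p(p+n))$. So with the stated probability $\|\nabla f(\theta^\star)\|_\infty\le\alpha\lambda/4$, and we work on this event.

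*Linearization.* By Lemma 2, the convex set

$$C=\{\Delta\in E_S:\ \|(H\Delta)_S\|_\infty\le2\lambda\}$$

is compact. Let $\Delta=[U;V]\in C$. Then $\|\Delta\|_\infty\le2c_H\lambda$, so $K|||\Delta|||_1\le2Kc_Hd\lambda\le\alpha/10$. In particular the spectral radius of $\Sigma^\star U$ is less than one, so $\Lambda^\star+U\succ0$.

By (3), $\|H\Delta\|_\infty\le2\lambda$. Lemma 3 now gives $\|R\|_\infty\le\frac\alpha{10}(2\lambda+\|R\|_\infty)$, whence $\|R\|_\infty\le2\alpha\lambda/9$. With $e=\nabla f(\theta^\star)+R$, we conclude that for every $\Delta\in C$,

$$\nabla f(\theta^\star+\Delta)=H\Delta+e,\qquad\|e\|_\infty<\alpha\lambda/2. \tag{7}$$

*The Newton step.* Let $\hat\theta=\theta^\star+\Delta$ minimize $F$ over the compact set $\theta^\star+C$. Take $z$ from the optimality condition and put $v=(\nabla f(\hat\theta)+\lambda z)_S$, so that $\langle v,\Delta'-\Delta\rangle\ge0$ for all $\Delta'\in C$. Consider

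$$\Delta'=\Delta-H_{SS}^{-1}v.$$

By (7), $(H\Delta')_S=-(e+\lambda z)_S$, so $\Delta'\in C$. Hence $\langle v,H_{SS}^{-1}v\rangle\le0$. Since $H_{SS}$ is positive definite, $v=0$.

*Dual feasibility.* Because $v=0$, we have $\|(H\Delta)_S\|_\infty\le\lambda+\|e\|_\infty$. By (3) and (7),

$$\gamma:=\|\nabla f(\hat\theta)_{\bar S}\|_\infty\le(1-\alpha)(\lambda+\|e\|_\infty)+\|e\|_\infty<\lambda.$$

For any $\theta$ with $\Lambda\succ0$, write $\rho(\theta)=\rho(\theta_S)+\|\theta_{\bar S}\|_1$. The subgradient inequalities at $\hat\theta$, applied to $f(\theta)$ and $\rho(\theta_S)$, give

$$F(\theta)-F(\hat\theta)\ \ge\ \langle v,\theta_S-\hat\theta\rangle+\langle\nabla f(\hat\theta),\theta_{\bar S}\rangle+\lambda\|\theta_{\bar S}\|_1\ \ge\ (\lambda-\gamma)\|\theta_{\bar S}\|_1 .$$

Thus $\hat\theta$ is a global minimizer, and every minimizer lies in $E_S$. There $F$ is strictly convex by Lemma 2, which proves the first claim. The second holds because $\Delta\in C$. $\square$

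### A.1. Proofs of Lemmas

*Proof of Lemma 1.* Put $N=X^TZ/m$. Substituting $Y=XB^\star+Z$ in (2) gives

$$\nabla_\Theta f(\theta^\star)=2N,\qquad\nabla_\Lambda f(\theta^\star)=(Z^TZ/m-\Sigma^\star)+N^TB^\star+B^{\star T}N.$$

Each of the $np$ entries of $N$ is a centered Gaussian with variance at most $\sigma^2c_X^2/m$. For each of the $p^2$ nonzero vectors $u=e_i\pm e_j$ with $i\le j$, the ratio $\|Zu\|_2^2/(u^T\Sigma^\star u)$ is $\chi^2_m$. By the union bound, outside an event of the stated probability,

$$\|N\|_\infty\le\sigma c_Xt/2\qquad\text{and}\qquad|u^T(Z^TZ/m-\Sigma^\star)u|\le t\,u^T\Sigma^\star u\quad\text{for all these }u.$$

Polarization turns the second bound into $\|Z^TZ/m-\Sigma^\star\|_\infty\le\sigma^2t$. The two gradient blocks are therefore bounded by $\sigma c_Xt$ and $(\sigma^2+c_B\sigma c_X)t$. $\square$

*Proof of Lemma 2.* Fix $\theta$ and a direction $[U;V]\in E$. Put $B=-\Theta\Lambda^{-1}$, $W=V+BU$ and $\Lambda_t=\Lambda+tU$. Then $\Theta+tV=tW-B\Lambda_t$. Along this line $f$ therefore equals

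$$-\log|\Lambda_t|+t^2\operatorname{tr}(\Lambda_t^{-1}W^TS_{xx}W)$$

plus an affine function of $t$. Its second derivative at $t=0$ is

$$\|\Lambda^{-1/2}U\Lambda^{-1/2}\|_F^2+\tfrac2m\|XW\Lambda^{-1/2}\|_F^2\ \ge\ 0.$$

Equality forces $U=0$ and $XV=0$. For a direction in $E_S$, Assumption 3 then gives $V=0$. $\square$

*Proof of Lemma 3.* Multiplying (2) by the parameters removes every inverse:

$$\tfrac12(\nabla_\Theta f)\Lambda=S_{xy}\Lambda+S_{xx}\Theta,\qquad(\nabla_\Lambda f)\Lambda+\tfrac12(\nabla_\Theta f)^T\Theta=S_{yy}\Lambda+S_{yx}\Theta-I. \tag{8}$$

Write $\Delta=[U;V]$, $\nabla f(\theta)-\nabla f(\theta^\star)=[P;2Q]$ and $H\Delta=[P_0;2Q_0]$. By (8), both $Q\Lambda$ and $P\Lambda+Q^T\Theta$ are affine in $\theta$. They vanish at $\theta^\star$, so they equal their differentials there:

$$Q\Lambda=Q_0\Lambda^\star,\qquad P\Lambda+Q^T\Theta=P_0\Lambda^\star+Q_0^T\Theta^\star.$$

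Substitute $\Lambda=\Lambda^\star+U$ and $\Theta=\Theta^\star+V$, and multiply on the right by $\Sigma^\star$:

$$Q_0-Q=QU\Sigma^\star,\qquad P_0-P=(PU+Q^TV)\Sigma^\star+(Q_0-Q)^TB^\star.$$

Let $r=c_\Sigma|||\Delta|||_1\|[P;2Q]\|_\infty$. The first identity gives $2\|Q_0-Q\|_\infty\le r$. Since $PU+Q^TV=[P\ \ Q^T]\Delta$, the second gives $\|P_0-P\|_\infty\le r+c_Br/2$. As $R=[P-P_0;\,2(Q-Q_0)]$, we obtain $\|R\|_\infty\le(1+c_B)r$. $\square$

## B. Mutual Incoherence for a CRF with Two Outputs

This appendix is not used in the proof. It shows that the dependence on $\alpha$ in Theorem 1 is forced. Take $n=p=2$. For small $\alpha>0$, let $\tau=1-16\alpha$ and

$$S_{xx}=\begin{bmatrix}2&3\\3&5\end{bmatrix},\qquad\Lambda^\star=\frac16\begin{bmatrix}1&-\epsilon\\-\epsilon&1\end{bmatrix},\qquad\Theta^\star=\frac16\begin{bmatrix}2&-\tau\\-6&0\end{bmatrix}.$$

A design with this $S_{xx}$ exists for every $m\ge2$. Let $S$ consist of all positions except that of $\Theta_{22}$. This is the true support whenever $\epsilon>0$.

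We first compute the incoherence at $\epsilon=0$. For $\Delta=[U;V]\in E_S$, differentiating (2) gives $H\Delta=[L;T]$ with

$$T=12S_{xx}(V+B^\star U),\qquad2L=72U+B^{\star T}T+T^TB^\star.$$

Since $V_{22}=0$, the first equation gives $72U_{12}=2T_{22}-3T_{12}$. The second then gives

$$8T_{22}=5T_{12}-\tau T_{11}+2L_{12}.$$

The incoherence norm is thus $(7+\tau)/8=1-2\alpha$. By continuity, we can fix $\epsilon\in(0,\alpha]$ for which it lies between $1-3\alpha$ and $1-\alpha$. Assumptions 1–4 then hold with $d=4$, and $c_X,c_\Sigma,c_B,c_H,\sigma$ have finite positive limits as $\alpha\to0$.

**Proposition 1.** *In these models, let $\alpha\to0$ and $\lambda\to0$, with $\lambda/\alpha\to\infty$ and $\alpha\lambda\sqrt m$ bounded away from zero. Then the probability of the false edge $\hat\Theta_{22}\ne0$ tends to one.*

*Proof.* Put $h=\lambda/2$ and $z=[z_\Lambda;z_\Theta]$, where

$$z_\Lambda=\begin{bmatrix}0&-1\\-1&0\end{bmatrix},\qquad z_\Theta=\begin{bmatrix}1&-1\\-1&-1\end{bmatrix}.$$

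By (2), the equation $\nabla f(\theta)+\lambda z=0$ is solved by $\Lambda=\Sigma^{-1}$ and $\Theta=-B\Sigma^{-1}$, with

$$B=S_{xx}^{-1}(S_{xy}+hz_\Theta),\qquad\Sigma=S_{yy}+2hz_\Lambda-B^TS_{xx}B.$$

Since $S_{xx}\succ0$, the proof of Lemma 2 shows that $F$ is strictly convex. This point is therefore the unique minimizer, provided that $\Sigma\succ0$ and its penalized entries have the signs in $z$.

First set $\tau=1$ and $\epsilon=0$, and replace $S_{xy}$ and $S_{yy}$ by their expectations. Then

$$B=\begin{bmatrix}-2+8h&1-2h\\6-5h&h\end{bmatrix},\qquad\Sigma=\begin{bmatrix}6+16h-13h^2&h+3h^2\\h+3h^2&6+2h-h^2\end{bmatrix},$$

so $\Lambda_{12}=-(h+3h^2)/|\Sigma|$ and $\Theta_{22}=-(3h^2+2h^3)/|\Sigma|$.

In general, $\theta-\theta^\star$ is a smooth function of $h$, $\tau$, $\epsilon$ and the sampling errors in $S_{xy}$ and $S_{yy}$. It vanishes when $h$ and those errors are zero. Restoring $\tau$ and $\epsilon$ therefore changes it by $O(\alpha h)$, and restoring the errors changes it by $O_P(m^{-1/2})=O_P(\alpha h)$. Since $\alpha=o(h)$,

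$$\Lambda_{12}=-h/36+o_P(h),\qquad\Theta_{22}=-h^2/12+o_P(h^2).$$

Also $\Sigma\to6I$ and $(\Theta_{11},\Theta_{12},\Theta_{21})\to(1/3,-1/6,-1)$ in probability. So $\Sigma\succ0$ and all signs agree with $z$, with probability tending to one. $\square$

Now fix any $c_1,c_2>0$. Choose $m$ with $\alpha^{-2}\ll m\ll\alpha^{-4}$, and take the prescribed value $\lambda=c_2\alpha^{-1}\sqrt{\log(4pn)/m}$. Condition (6) eventually holds, yet Proposition 1 applies. Hence no smaller power of $1/\alpha$ can replace $\alpha^{-4}$ in the sample size.

The example also shows why $H$ must be the derivative of the gradient, as in equation (50) of the original appendix. The Kronecker formula (7) there agrees with $H$ only after its $\Lambda$ block is symmetrized. Without symmetrization it gives $L=36U+B^{\star T}T$ at $\epsilon=0$, hence $14T_{22}=7T_{12}+2L_{12}$. The incoherence norm would then tend to $9/14$, even though support recovery fails.
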